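# A Direct Proof of the Tractable Reformulation for Data-driven Predictive Speed-Limit Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the main theorem of Li, Fooladivanda and Martínez on data-driven predictive control. The theorem replaces a distributionally robust speed-limit problem by an equivalent finite-dimensional one. For speed limits that keep the highway uncongested, and a suitable Wasserstein radius, its feasible points certify the expected flow with high probability. The problem has a linear reward, a box support and a 1-norm transport cost. Using these features, we write the duality gap as a sum of two nonnegative terms, and make both vanish by sorting the speed limits. No strong-duality or minimax theorem is used, not even that of linear programming. The equivalence holds for every radius and allows congested samples. We also derive explicit radii for the guarantee, with McDiarmid's inequality as the only cited tool.

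## I. Introduction

A predictive controller often has to act on a few samples of an unknown disturbance. *Distributionally Robust Optimization* (DRO) addresses this by optimizing against all distributions near the empirical one. Li, Fooladivanda and Martínez [1], extending [2], applied this idea to highway speed limits. Their main result [1, Theorem III.2] turns the infinite-dimensional robust problem (P2) into a finite-dimensional problem (P3), on which their later reformulations and algorithms rest.

The proof in [1] follows Mohajerin Esfahani and Kuhn [3]. It applies strong duality for moment problems, a minimax theorem, the inf-convolution formula for conjugates, linear programming duality, and Slater's condition. The probabilistic part adds a light-tail estimate along the dynamics and the concentration theorem of Fournier and Guillin [4].

Other routes to Wasserstein duality are known, in far greater generality than is needed here. Gao and Kleywegt [5] construct nearly worst-case distributions from the optimality conditions of the dual. The shortest general proof that we know, by Zhang, Yang and Gao [6], uses Legendre biconjugation in the radius and an interchangeability principle. It replaces the first of the five tools above, and leaves inner optimization problems that must still be converted into (P3). Alternatively, Jensen's inequality reduces the worst case to a finite program, to which finite-dimensional strong duality applies; see [7] and [8, Proposition 1]. The formulation for boxes in [9, Corollary 3.7] is also obtained from duality theorems.

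The closest argument to ours is that of Jackiewicz, Kasperski and Zieliński [10, Proposition 4]. For a box, the 1-norm and weights in $\{0,1\}$, they evaluate a worst case by matching a bound with an explicit distribution. Here the weights are unequal, and the multipliers of (P3) have to be produced as well. For this we use Dantzig's greedy rule for the continuous knapsack problem [11], which appears in another Wasserstein problem in [12], and the classical device of checking complementary slackness.

*Statement of Contributions.* 1) We prove [1, Theorem III.2] from one identity and one explicit construction (Theorem III.1). The construction gives the worst-case distribution and the optimal multipliers together, so equality of values and attainment are a single step. 2) We determine exactly when (P3) is unbounded, which can happen only with congested samples. 3) So that nothing is borrowed from [1, Theorem III.1], we derive explicit radii (Theorem III.2). A radius of order $N^{-1/2}$ suffices for the guarantee at congestion-free speed limits; radii of this order are known in other DRO settings [13]. We also reprove that a larger ball contains the true distribution. That last argument is the standard dyadic one [14], [15], and we claim no novelty for it.

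*Notation:* We write $\|\cdot\|$ for the 1-norm, $\|\cdot\|_\star$ for the maximum norm, and $\circ$ for the component-wise product. Inequalities, minima and maxima of vectors are component-wise, and $x^+:=\max\{x,0\}$. We set $\inf\varnothing=+\infty$. An optimizer is a feasible point that attains a finite optimal value.

## II. Problem Formulation

We recall the traffic model of [1], and then its robust control problem.

### A. Highway Traffic Model

The highway has segments $e\in\{1,\dots,n\}$, and the time slots are $t\in\{0,\dots,T-1\}$. Put $d:=nT$ and index vectors in $\mathbb R^d$ by $i=(e,t)$. A speed limit is a vector $u\in\Gamma^d$, where $\Gamma\subset\mathbb R_{\ge0}$ is finite.

Segment $e$ has positive capacity $\bar f_e$, jam density $\bar\rho_e$ and free-flow speed $\bar u_e$, with $\bar f_e<\bar u_e\bar\rho_e$. With $\tau_e:=\bar f_e/(\bar u_e\bar\rho_e-\bar f_e)$, its critical density is

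$$
c_e(t):=\frac{\tau_e\bar\rho_e\bar u_e}{\tau_e\bar u_e+u_e(t)}=\frac{\bar f_e\bar\rho_e}{\kappa_e(t)},\qquad
\kappa_e(t):=\bar f_e+\Big(\bar\rho_e-\frac{\bar f_e}{\bar u_e}\Big)u_e(t)>0. \tag{1}
$$

The uncongested trajectories form the box $\mathcal Z(u):=\{\rho\in\mathbb R^d \mid 0\le\rho\le c\}$. Its diameter $\|c\|$ is at most $R:=T\sum_e\bar\rho_e$.

The random vector $\varpi=(\omega,\rho(0),r^{\rm in},r^{\rm o})$ consists of a nonnegative inflow, nonnegative initial densities, and ramp fractions in $[0,1)$. The densities obey

$$
\rho_e(t+1)=\rho_e(t)+h_e\big(q_e(t)-u_e(t)\rho_e(t)\big), \tag{2}
$$

where

$$
q_1(t):=\omega(t),\qquad q_e(t):=\frac{1-r^{\rm o}_{e-1}(t)}{1-r^{\rm in}_e(t)}\,u_{e-1}(t)\rho_{e-1}(t)\quad(e\ge2).
$$

As in [1], the step sizes $h_e>0$ satisfy $h_eu_e(t)\le1$, so densities stay nonnegative. A trajectory is *admissible* if

$$
q_e(t)\le\min\{\bar f_e,\ \tau_e\bar u_e(\bar\rho_e-\rho_e(t))\}\quad\text{for all } e\ge2 \text{ and all } t. \tag{3}
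$$

Let $\mathbb P(u)$ be the law of the solution $\rho$ of (2). We call $u$ *congestion-free* if $\mathbb P(u)$ is supported on $\mathcal Z(u)$. This is a constraint of the stochastic problem (P1) of [1], whose feasible solutions are the subject of the guarantees there. The reward is the average flow

$$
H(u;\rho):=\langle a,\rho\rangle,\qquad a:=u/T\ge0.
$$

### B. The Distributionally Robust Problem

Let $\varpi^{(l)}$, $l\in\mathcal L:=\{1,\dots,N\}$, be i.i.d. samples of $\varpi$, with joint law $\operatorname{Prob}^N$. For a given $u$, equation (2) maps them to i.i.d. trajectories $\rho^{(l)}\sim\mathbb P(u)$. Denote their empirical distribution by $\hat{\mathbb P}(u)$.

The Wasserstein distance $d_W(\mathbb Q,\mathbb Q')$ is the infimum of $\mathbb E\|z-z'\|$ over all couplings of $z\sim\mathbb Q$ and $z'\sim\mathbb Q'$. For a radius $\epsilon\ge0$, define

$$
\mathcal P(u):=\{\mathbb Q\text{ supported on }\mathcal Z(u)\mid d_W(\mathbb Q,\hat{\mathbb P}(u))\le\epsilon\},\qquad
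J(u):=\inf_{\mathbb Q\in\mathcal P(u)}\mathbb E_{\mathbb Q}[H(u;\rho)].
$$

In [1], members of $\mathcal P(u)$ must also be light-tailed. This is automatic, since $\mathcal Z(u)$ is bounded.

Let $\mathcal U$ be the set of $u\in\Gamma^d$ whose $N$ sample trajectories are admissible. The robust problem is

$$
\sup_{u\in\mathcal U}\ J(u). \tag{P2}
$$

Given $\beta\in(0,1)$, the radius $\epsilon=\epsilon(\beta)$ in [1] is chosen so that a congestion-free $u$ satisfies

$$
\operatorname{Prob}^N\big(\mathbb P(u)\in\mathcal P(u)\big)\ge1-\beta. \tag{4}
$$

## III. Tractable Reformulation and Performance Guarantees

We first state the reformulation and then supply the radii. Both proofs are in the Appendix.

**Step 1: (Tractable Reformulation of (P2))** With $\kappa$ as in (1), the finite-dimensional problem of [1] is

$$
\begin{aligned}
\max_{u,\rho,\lambda,\mu,\nu,\eta}\quad & \hat J:=-\lambda\epsilon-\frac1N\sum_{e,t,l}\bar f_e\bar\rho_e\,\eta^{(l)}_e(t)+\frac1N\sum_{l}\langle\nu^{(l)},\rho^{(l)}\rangle\\
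\text{s.t.}\quad & \kappa\circ\eta^{(l)}\ge\mu^{(l)},\quad \eta^{(l)}\ge0,\\
& \nu^{(l)}=\mu^{(l)}+u/T,\quad \|\nu^{(l)}\|_\star\le\lambda,\\
& u\in\Gamma^d,\quad \rho^{(l)}\text{ satisfies (2), (3) with data }\varpi^{(l)},\quad\forall\, l\in\mathcal L.
\end{aligned}\tag{P3}
$$

We measure the congestion in the samples by

$$
D(u):=\frac1N\sum_l\|(\rho^{(l)}-c)^+\|.
$$

**Theorem III.1 (Equivalence of (P2) and (P3))** *For every $\epsilon\ge0$ and every set of samples, the following hold.*

1. *For each $u\in\mathcal U$, the supremum of $\hat J$ over the feasible points of (P3) with speed limit $u$ equals $J(u)$. It is finite and attained if $D(u)\le\epsilon$, and it is $+\infty$ otherwise.*
2. *Problems (P2) and (P3) have the same optimal value. The optimizers of (P2) are exactly the $u$-components of the optimizers of (P3).*

*Moreover, suppose that $u$ and $\epsilon$ satisfy (4). Then, with probability at least $1-\beta$, every feasible point of (P3) with speed limit $u$ satisfies*

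$$
\hat J\le J(u)\le\mathbb E_{\mathbb P(u)}[H(u;\rho)]. \tag{5}
$$

Taking $\epsilon=\epsilon(\beta)$ gives [1, Theorem III.2].

**Remark III.1 (Congested samples)** In [1], the center $\hat{\mathbb P}(u)$ is treated as a distribution on $\mathcal Z(u)$. Then $D(u)=0$, and the supremum is always attained. The constraints of (P3) do not enforce this, so we have included the other cases. For example, let $n=T=1$ and let $\rho(0)>c+\epsilon$ be deterministic. Then (P3) is unbounded while the expected flow is finite. Hence the guarantee cannot hold for all feasible points without some condition on congestion.

**Step 2: (Selection of the Radius)** It remains to exhibit radii for which the guarantee applies. Put

$$
s(\beta):=\sqrt{\frac{\log(1/\beta)}{2N}},\qquad
\alpha_N:=\inf_{K\in\{0,1,2,\dots\}}\Big\{2^{-K}+\frac1{\sqrt N}\sum_{k=1}^K2^{k(d/2-1)}\Big\}.
$$

**Theorem III.2 (Explicit radii)** *Fix $u\in\Gamma^d$ and $\beta\in(0,1)$.*

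1. *With probability at least $1-\beta$, inequality (5) holds for every feasible point of (P3) with speed limit $u$ and every radius*
$$\epsilon\ge D(u)+R\Big(\frac1{2\sqrt N}+s(\beta)\Big).$$
*If $u$ is congestion-free, then $D(u)=0$ almost surely.*
2. *If $u$ is congestion-free, then (4) holds for every $\epsilon\ge R(\alpha_N+s(\beta))$.*

**Remark III.2 (Size of the radius)** For $d\ne2$ we have $\alpha_N\le6N^{-1/\max\{2,d\}}$, which is the order in $N$ of the radius in [1]. To see this, sum the geometric series with $K=\lfloor d^{-1}\log_2N\rfloor$ if $d\ge3$, and let $K\to\infty$ if $d=1$. Neither part of Theorem III.2 needs a tail assumption on $\varpi$.

**Remark III.3 (Speed limits chosen from the data)** Replace $s(\beta)$ by $s(\beta/|\Gamma|^d)$. By a union bound, part 1 then holds simultaneously for all $u\in\Gamma^d$ with probability at least $1-\beta$. Likewise, part 2 holds simultaneously for all congestion-free $u$. The guarantee thus covers a speed limit computed from the samples, provided that it meets the condition of either part.

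## IV. Conclusions

The equivalence of (P2) and (P3) can be verified directly. When the ambiguity set is nonempty, the worst case first removes the congestion from the samples. It then spends the remaining transport budget on removing vehicles where the speed limit is highest. The weight $u_e(t)/T$ at which the budget runs out is an optimal $\lambda$, and it determines all the other multipliers. The argument relies on the linear reward, the box and the 1-norm of [1], and does not replace general duality theory for other models.

## Appendix

### Proof of Theorem III.1

Fix $u\in\mathcal U$, which fixes the trajectories $\rho^{(l)}\ge0$. Substitute $w^{(l)}:=\kappa\circ\eta^{(l)}$. By (1), the objective and constraints of (P3) become

$$
\begin{gathered}
\hat J=-\lambda\epsilon+\frac1N\sum_l\big(\langle\nu^{(l)},\rho^{(l)}\rangle-\langle w^{(l)},c\rangle\big),\\
\mu^{(l)}=\nu^{(l)}-a,\qquad w^{(l)}\ge(\mu^{(l)})^+,\qquad\|\nu^{(l)}\|_\star\le\lambda.
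\end{gathered}
$$

**Step 1: (The gap identity)** Take a feasible point, and a random pair $(L,z)$ with $L$ uniform on $\mathcal L$ and $z\in\mathcal Z(u)$. Since $a=\nu^{(L)}-\mu^{(L)}$,

$$
\mathbb E\langle a,z\rangle-\hat J
=\underbrace{\lambda\epsilon-\mathbb E\langle\nu^{(L)},\rho^{(L)}-z\rangle}_{A}
+\underbrace{\mathbb E\big[\langle w^{(L)},c\rangle-\langle\mu^{(L)},z\rangle\big]}_{B}. \tag{6}
$$

The norm constraint gives $\lambda\ge0$ and $A\ge\lambda(\epsilon-\mathbb E\|\rho^{(L)}-z\|)$. Also $B\ge0$, because $w^{(L)}\ge(\mu^{(L)})^+$ and $0\le z\le c$.

Let $\mathbb Q\in\mathcal P(u)$. Every coupling of $\hat{\mathbb P}(u)$ and $\mathbb Q$ has the form $(\rho^{(L)},z)$: where samples coincide, draw the label $L$ uniformly among them. Optimizing over couplings gives

$$
\mathbb E_{\mathbb Q}[H(u;\rho)]-\hat J\ge\lambda\big(\epsilon-d_W(\mathbb Q,\hat{\mathbb P}(u))\big)\ge0.
$$

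Hence $\hat J\le J(u)$ at every feasible point.

**Step 2: (Closing the gap when $D(u)\le\epsilon$)** For $\theta\in[0,1]^d$, put

$$
z^{(l)}:=\theta\circ\min\{\rho^{(l)},c\}\in\mathcal Z(u),\qquad C(\theta):=\frac1N\sum_l\|\rho^{(l)}-z^{(l)}\|. \tag{7}
$$

The law of $z^{(L)}$ lies in $\mathcal P(u)$ whenever $C(\theta)\le\epsilon$.

Start at $\theta=\mathbf 1$, where $C=D(u)\le\epsilon$. Lower the entries $\theta_i$ continuously to $0$, one at a time, in nonincreasing order of $a_i$. Stop as soon as $C(\theta)=\epsilon$, and let $\lambda$ be the weight $a_i$ of the current entry (the first entry, if $D(u)=\epsilon$). If this never happens, end with $\theta=0$ and set $\lambda:=0$. In both cases,

$$
C(\theta)\le\epsilon,\qquad\lambda C(\theta)=\lambda\epsilon,\qquad
\theta_i=0\ \text{ if }a_i>\lambda,\qquad\theta_i=1\ \text{ if }a_i<\lambda. \tag{8}
$$

Define

$$
\nu_i^{(l)}:=\begin{cases}\lambda,&\text{if }\rho^{(l)}_i>c_i,\\ \min\{a_i,\lambda\},&\text{otherwise,}\end{cases}
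\qquad\mu^{(l)}:=\nu^{(l)}-a,\qquad w^{(l)}:=(\mu^{(l)})^+.
$$

This point is feasible, since $0\le\nu^{(l)}_i\le\lambda$. We evaluate (6) at $z=z^{(L)}$ using (8), and omit the superscript $l$.

- If $z_i\ne\rho_i$, then $z_i<\rho_i$, and either $\rho_i>c_i$ or $\theta_i<1$. The latter forces $a_i\ge\lambda$, so $\nu_i=\lambda$ in both cases. Thus $A=\lambda\epsilon-\lambda C(\theta)=0$.
- If $\mu_i<0$, then $a_i>\lambda$, so $z_i=0$. If $\mu_i>0$, then $\rho_i>c_i$ and $a_i<\lambda$, so $z_i=c_i$. Thus $\mu_iz_i=w_ic_i$ for every $i$, and $B=0$.

Therefore $\hat J=\mathbb E\langle a,z^{(L)}\rangle\ge J(u)$. By Step 1, equality holds.

**Step 3: (The case $D(u)>\epsilon$)** For any $\lambda\ge0$, let $\nu_i^{(l)}=w_i^{(l)}$ be $\lambda$ where $\rho_i^{(l)}>c_i$ and $0$ elsewhere. With $\mu^{(l)}:=\nu^{(l)}-a$, this point is feasible because $a\ge0$. Its value $\lambda(D(u)-\epsilon)$ tends to $+\infty$ with $\lambda$, so $J(u)=+\infty$ by Step 1. This completes part 1.

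**Step 4: (Optimizers and guarantee)** Maximizing part 1 over the finite set $\mathcal U$ shows that the optimal values agree. If the common value is infinite, neither problem has an optimizer. If it is finite, Step 2 extends each optimizer of (P2) to one of (P3). Conversely, $\hat J\le J(u)$ shows that each optimizer of (P3) projects to one of (P2).

Finally, the first inequality in (5) is Step 1. The second holds on the event in (4), by the definition of $J(u)$. ∎

### Proof of Theorem III.2

We use McDiarmid's inequality [16] in the following form. Let $F$ be a measurable function of $N$ independent random variables that changes by at most $R/N$ when any one of them is changed. Then, for $s>0$,

$$
\operatorname{Prob}^N(F>\mathbb EF+Rs)\le e^{-2Ns^2}.
$$

In particular, $F\le\mathbb EF+Rs(\beta)$ with probability at least $1-\beta$.

**Step 1: (Guarantee from the sample mean)** Let $\hat m:=\frac1N\sum_l\min\{\rho^{(l)},c\}$, $m:=\mathbb E\hat m$ and $F:=\|\hat m-m\|$. A random variable in $[0,c_i]$ has variance at most $c_i^2/4$, so $\mathbb EF\le R/(2\sqrt N)$. One sample changes $F$ by at most $R/N$. Hence, with probability at least $1-\beta$, all the radii in part 1 satisfy $D(u)+F\le\epsilon$.

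On this event, choose $\theta\in[0,1]^d$ with $\theta\circ\hat m=\min\{\hat m,m\}$. In (7) we then have $C(\theta)=D(u)+\|(\hat m-m)^+\|\le\epsilon$. Therefore

$$
J(u)\le\langle a,\theta\circ\hat m\rangle\le\langle a,m\rangle\le\mathbb E_{\mathbb P(u)}[H(u;\rho)].
$$

Together with $\hat J\le J(u)$, this gives (5). If $u$ is congestion-free, the samples lie in $\mathcal Z(u)$ almost surely, so $D(u)=0$.

**Step 2: (A ball containing $\mathbb P(u)$)** Write $\mathbb P,\hat{\mathbb P}$ for $\mathbb P(u),\hat{\mathbb P}(u)$, both now supported on $\mathcal Z(u)$, and put $F:=d_W(\mathbb P,\hat{\mathbb P})$. One sample changes $F$ by at most $R/N$, so it suffices to show that $\mathbb EF\le R\alpha_N$.

Repeatedly halving all sides of $\mathcal Z(u)$ gives nested partitions $\mathcal S_k$, $k\ge0$, into $2^{kd}$ cells of diameter at most $2^{-k}R$. Fix $K$. For $k=K,K-1,\dots,0$ in turn, couple as much of the remaining mass of $\mathbb P$ and $\hat{\mathbb P}$ as possible within each cell of $\mathcal S_k$.

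After level $k$, each cell $S\in\mathcal S_k$ contains coupled mass $\min\{\mathbb P(S),\hat{\mathbb P}(S)\}$. So the uncoupled mass of either measure is

$$
b_k=\frac12\sum_{S\in\mathcal S_k}|\mathbb P(S)-\hat{\mathbb P}(S)|,
$$

and $b_0=0$. Level $K$ costs at most $2^{-K}R$, and level $k-1$ costs at most $2^{1-k}R\,b_k$. The binomial variance and the Cauchy–Schwarz inequality give

$$
2\,\mathbb Eb_k\le\sum_{S\in\mathcal S_k}\sqrt{\mathbb P(S)/N}\le\sqrt{2^{kd}/N}.
$$

Summing over the levels and taking the infimum over $K$ yields $\mathbb EF\le R\alpha_N$. ∎
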